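# Spectral Rounding Error Analysis for Gaussian Matrix Products under Round to Nearest

Claude

*Autonomous unpublished manuscript*

**Abstract**—Statistical rounding error analysis predicts a scalar autocorrelation matrix for the error of a random matrix product. We ask whether the error matrix that round to nearest actually produces has the spectrum of white noise. We multiply $m\times n$ and $n\times p$ matrices of rounded independent standard Gaussians by recursive summation. The arithmetic is binary, without underflow or overflow, the unit roundoff $u$ tends to zero, and $m,p$ are at most polynomial in $1/u$. No probabilistic model of the rounding errors is assumed. Put $r=\sqrt n/u$. For $n\le 1/u$, the spectral norm of the error is at most $u^{-o(1)}nu(\sqrt m+\sqrt p+\sqrt{mp/r})$ with high probability. For $u^{-\eta}\le n\le u^{-1+\eta}$ with fixed $\eta>0$, we prove that $r$ is the threshold for whiteness. If $m$ and $p$ grow proportionally and are polynomially smaller than $r$, the error obeys the Marchenko–Pastur law. If they are polynomially larger, this law fails and the spectral norm is asymptotic to $c(n)n^{3/4}u^{3/2}\sqrt{mp}$, where $c(n)$ is an explicit log-periodic function involving $\zeta(3/2)$.

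**Index Terms**—Floating-point arithmetic, Marchenko–Pastur law, matrix multiplication, random matrices, round to nearest.

## I. Introduction

Classical analysis bounds the error of a computed product $\mathbf{AB}$ with inner dimension $n$ by about $nu|\mathbf A||\mathbf B|$ [1]. Higham and Mary [2] and Ipsen and Zhou [3] reduced the factor $n$ to about $\sqrt n$ by modeling rounding errors as random variables. For random data with mean zero, such a model gives an absolute error of order $nu$ in each entry [4].

Fang and Chen [5] computed second moments under a model of independent relative errors. Their Theorems 2 and 3 state that the errors $\Delta\mathbf y$ of $\mathbf{Ab}$ and $\Delta\mathbf C$ of $\mathbf{AB}$ have scalar autocorrelation matrices. Sao et al. [6] obtained the mean-square Frobenius error for arbitrary summation trees under conditionally unbiased rounding, and calibrated it empirically for round to nearest (RTN). Constantinides et al. [7] derived the actual RTN error distribution for scalars. Spectral results are available for stochastic rounding, which supplies fresh randomness at every operation [8]–[10].

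The autocorrelation matrices in [5] are averaged over $\mathbf A$. A precoder, however, applies one matrix to many vectors, and then the question is whether the error favors some directions for that matrix. The analogous question is studied for hardware distortion in antenna arrays [11]. We therefore ask: *up to what size is a single realization of $\Delta\mathbf C$ white?* Entrywise estimates leave $\|\Delta\mathbf C\|_2$ anywhere between the orders $nu(\sqrt m+\sqrt p)$ and $nu\sqrt{mp}$. We know of no earlier result that closes this gap under RTN.

We answer the question as $u\to0$ for recursive summation of rounded standard Gaussian data, with $m,p$ at most polynomial in $1/u$.

- **A spectral norm bound for actual RTN.** For $n\le1/u$, the white-noise bound $nu(\sqrt m+\sqrt p)$ holds with high probability, up to a factor $u^{-o(1)}$, whenever $\min(m,p)\le r=\sqrt n/u$. This includes all square products with $n\le 1/u$.
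- **The exact norm beyond the threshold.** For $u^{-\eta}\le n\le u^{-1+\eta}$ and $\min(m,p)\ge u^{-\eta}r$, the norm is larger than the white-noise value by a factor of order $\sqrt{\min(m,p)/r}$. We find its leading constant.
- **A transition in the whole spectrum.** In the same range of $n$, with $m$ and $p$ proportional, the Marchenko–Pastur law holds polynomially below $r$ and fails polynomially above $r$. It fails because about $r$ directions carry a fixed fraction of the error power.

Several ideas in the proofs come from elsewhere. Fourier expansion of the rounding error is standard in quantization theory [12]. Our exponential sum estimates follow Vinogradov's method [13, Ch. 13]. The link between sums of dilations and Dirichlet series is classical [14], and Watt [15] studied a different sawtooth kernel arising in number theory. Comparing a kernel matrix with its integral operator follows Koltchinskii and Giné [16]. Bounding moment coefficients by polynomial interpolation is inspired by [17].

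*Organization:* Section II fixes the setting. Section III treats the spectral norm and Section IV the singular value distribution. Sections V and VI discuss the results and conclude. The longer proofs are in the appendices.

*Notation:* $\mathrm e(y)=\exp(2\pi iy)$, and $X\asymp Y$ means that $X/Y$ lies between positive constants. A kernel $H(\mathbf a,\mathbf b)$ is a function of two independent random vectors. We write $\|H\|_{L^2}=(\mathbb EH^2)^{1/2}$ and
$$\|H\|_{\rm op}=\sup\{\mathbb E[f(\mathbf a)H(\mathbf a,\mathbf b)\tilde f(\mathbf b)]:\mathbb Ef^2=\mathbb E\tilde f^2=1\}\le\|H\|_{L^2}.$$
The symbol $\mathbb E_a$ averages over the variable $a$ alone.

## II. Floating-Point Arithmetic Model

**Model 1 (RTN).** Let $\mathbb F$ be the binary numbers with $t$ significant bits and unrestricted exponent, and let $u=2^{-t}$. Write $[y]_P$ for the multiple of $P$ nearest to $y$, with ties going to even multiples. Put $\omega(y)=2^\nu u$ for $2^{\nu-1}\le|y|<2^\nu$, and $\omega(0)=0$. Then $\mathrm{fl}(y)=[y]_{\omega(y)}$ for $y\ne0$, and $\mathrm{fl}(0)=0$.

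The sawtooth $\rho_P(y)=[y]_P-y$ has the Fourier series
$$\rho_P(y)=\frac P\pi\sum_{k\ge1}\frac{(-1)^k}{k}\sin\frac{2\pi ky}{P}.\tag{1}$$

**Model 2 (Data and algorithm).** The entries of $\mathbf A\in\mathbb F^{m\times n}$ and $\mathbf B\in\mathbb F^{n\times p}$ are independent $\mathcal N(0,1)$ variables rounded to $\mathbb F$. For a row $\mathbf a$ and a column $\mathbf b$, write $a_j=\mathrm{fl}(g_j)$, $b_j=\mathrm{fl}(g_j')$ and $x_j=a_jb_j$. Their inner product is computed by
$$\hat s_0=0,\qquad \hat s_j=\mathrm{fl}(\hat s_{j-1}+\mathrm{fl}(x_j)).$$

We put $s_j=\sum_{i\le j}x_i$ and $S_j=\sum_{i\le j}g_ig_i'$. For $s\in\mathbb F$, the local error $\varepsilon(s,x)=\mathrm{fl}(s+\mathrm{fl}(x))-s-x$ satisfies
$$|\varepsilon(s,x)|\le\min\{2|x|,\ u|s|+3u|x|\}.\tag{2}$$

**Definition 1 (Error kernel).** Set
$$F(\mathbf a,\mathbf b)=\hat s_n-s_n=\sum_{j=1}^n\varepsilon(\hat s_{j-1},x_j),\qquad v=\mathbb EF^2,\qquad\kappa=\|F\|_{\rm op}.$$
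Thus $\Delta\mathbf C=(F(\mathbf a_i,\mathbf b_k))_{i,k}$. We also put $h=u\sqrt n$ and $r=n/h=\sqrt n/u$.

Since $F(-\mathbf a,\mathbf b)=-F(\mathbf a,\mathbf b)$, we have exactly
$$\mathbb E\,\Delta\mathbf C=\mathbf 0,\qquad \mathbb E[\Delta\mathbf C\,\Delta\mathbf C^T]=pv\,\mathbf I.\tag{3}$$
The scalar form found in [5] is therefore correct for these data at every size.

Throughout, $t\to\infty$, the number $\eta\in(0,1/2)$ is fixed, $1\le n\le1/u$, and $m,p\le u^{-1/\eta}$. Some results also require
$$u^{-\eta}\le n\le u^{-1+\eta}.\tag{R}$$
A quantity is *negligible* if it is $O(u^D)$ for every $D$, and an event is negligible if its probability is. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for every $\theta>0$ and all large $t$, we have $|X|\le u^{-\theta}Y$ outside a negligible event. This notation absorbs powers of $t$. All estimates are uniform in the dimensions and summation indices.

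In the proofs we regard kernels as functions of the underlying Gaussians, and we condition each Gaussian on $|g|\le t$. The excluded event is negligible. By (2), this changes $\kappa$, $v$ and all moments used below negligibly. For the same reason we may undo the conditioning when using an exact Gaussian formula. After conditioning, $|x_j|\le t^2$, $|\mathrm{fl}(x_j)|\le t^2$ and $|\hat s_j-\hat s_{j-1}|\le2t^2$.

## III. Spectral Norm of the Rounding Error

We begin with three known results and two general facts about kernels.

**Lemma 1 (Oliveira [18, Lemma 1]).** Let $Y_1,\dots,Y_k$ be i.i.d. vectors in a separable Hilbert space with $\|Y_1\|\le M$ and $\|\mathbb EY_1Y_1^*\|\le1$. For $\tau\ge0$,
$$\mathbb P\Big(\Big\|\frac1k\sum_iY_iY_i^*-\mathbb EY_1Y_1^*\Big\|\ge\tau\Big)\le4k^2\exp\Big(-\frac{k\tau^2}{16M^2+8M^2\tau}\Big).$$

**Lemma 2 (Erdős [19]).** If at least $k$ of the real numbers $x_i$ have modulus at least $1$, then for independent uniform signs and every interval $J$,
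$$\mathbb P\Big(\sum_i\pm x_i\in J\Big)\le C(1+|J|)/\sqrt{k+1}.$$

**Lemma 3 (Berry–Esseen [20]).** In fixed dimension, consider $k$ i.i.d. centered vectors with identity covariance and bounded third moment. The law of their normalized sum differs from the standard Gaussian law by $O(k^{-1/2})$, uniformly on convex sets.

Let $\mathbb E_\pm$ and $\mathbb P_\pm$ refer to the signs of the data, with all moduli fixed.

**Lemma 4 (Kernel rules).**

(a) Fix some coordinates of $\mathbf a$ and $\mathbf b$. If $H$ has norm at most $w$ in the other coordinates, where $w\ge0$ depends on the fixed ones, then $\|H\|_{\rm op}\le\|w\|_{\rm op}$.

(b) If $w\ge0$ is a function of $x_1,\dots,x_k$, then $\|w\|_{\rm op}\le\|\mathbb E_\pm w\|_{L^2}$.

(c) Let $H_j$ depend on the first $j$ coordinates. If $\mathbb E_{a_j}H_j=0$ for all $j$, or $\mathbb E_{b_j}H_j=0$ for all $j$, then $\|\sum H_j\|_{\rm op}^2\le\sum\|H_j\|_{\rm op}^2$. If both conditions hold, then $\|\sum H_j\|_{\rm op}=\max\|H_j\|_{\rm op}$.

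*Proof.* For (a), integrate over the free coordinates first. For (b), fix the moduli. The resulting nonnegative kernel on the signs has all row and column means equal to $\mathbb E_\pm w$, so this is its norm. Now use the argument for (a). In (c), the range of $H_j$, of its adjoint, or of both lies in the $j$th martingale difference space. These spaces are mutually orthogonal. ∎

**Lemma 5 (Sampled kernels).** Let $|H|\le M$ and let $\mathbf X=(H(\mathbf a_i,\mathbf b_k))$ be $m\times p$. Let $\mathbf R$ be the autocorrelation matrix of one column, given $\mathbf a_1,\dots,\mathbf a_m$. With probability at least $1-4(m^2+p^2)e^{-t^2/24}$,
$$\big|\|\mathbf R\|_2^{1/2}-\sqrt m\|H\|_{\rm op}\big|\le tM,\qquad\big|\|\mathbf X\|_2-\sqrt{mp}\|H\|_{\rm op}\big|\le tM(\sqrt m+\sqrt p).$$

*Proof.* Consider $k$ i.i.d. vectors with $\|Y_i\|\le L$ and $\Sigma=\mathbb EY_1Y_1^*$. Put $\lambda=\max(\|\Sigma\|,t^2L^2/k)$. Apply Lemma 1 to $Y_i/\sqrt\lambda$ with $\tau=tL/\sqrt{k\lambda}\le1$. Outside probability $4k^2e^{-t^2/24}$, we get $\|\sum Y_iY_i^*-k\Sigma\|\le tL\sqrt{k\lambda}$. For either value of $\lambda$, this implies
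$$\Big|\big\|\textstyle\sum Y_iY_i^*\big\|^{1/2}-(k\|\Sigma\|)^{1/2}\Big|\le tL.$$
Use this first for the $m$ functions $H(\mathbf a_i,\cdot)$, whose Gram matrix is $\mathbf R$, with $L=M$. Then condition on the $\mathbf a_i$ and use it for the $p$ columns, with $L=M\sqrt m$. ∎

### A. Analysis for Inner Products

For $g\sim\mathcal N(0,1)$ and $\sigma>0$, let $q_\nu(\sigma)=\mathbb P(2^{\nu-1}\le\sigma|g|<2^\nu)$. Define
$$\Gamma(\sigma)=\frac{(1-2^{-3/2})\,\zeta(3/2)}{\pi\sqrt{2\pi}}\ \max_{w\in\mathbb C,\,|w|=1}\left|\frac{w-2^{-1/2}}{w-2^{-3/2}}\sum_{\nu\in\mathbb Z}q_\nu(\sigma)2^{3\nu/2}w^\nu\right|$$
and
$$c(n)=n^{-3/4}\max_{0<\sigma\le\sqrt n}\Gamma(\sigma).$$
The function $\Gamma$ is continuous and positive, and $\Gamma(2\sigma)=2^{3/2}\Gamma(\sigma)$. Hence $c(4n)=c(n)$ and $c(n)\asymp1$.

**Theorem 1 (Inner products).** Under Models 1 and 2 with $n\le1/u$,
$$F\prec nu,\qquad\kappa\prec n^{3/4}u^{3/2}.$$
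If (R) holds, then $v\asymp n^2u^2$ and
$$\kappa=(1+o(1))\,c(n)\,n^{3/4}u^{3/2}.$$

*Proof.* See Appendices A and B. ∎

The order of $v$ agrees with [4] and [5]. The new information is $\kappa$: under (R), the stable rank $v/\kappa^2$ of the kernel has order $r$.

The reason is as follows. While the running sum stays between two consecutive powers of two, the $j$th local error is essentially $\rho_\omega(a_jb_j)$, with $\omega$ of order $h$. Two rows whose $j$th entries agree to within $h$ therefore make correlated errors against a common column. Each of the $n$ positions has about $1/h$ distinguishable values, which gives $n/h=r$ error patterns.

### B. Analysis for Matrix-Vector and Matrix-Matrix Products

Let $\Delta\mathbf y$ be the error of $\mathbf{Ab}$ for one column $\mathbf b$, and put $\mathbf R(\mathbf A)=\mathbb E[\Delta\mathbf y\Delta\mathbf y^T\mid\mathbf A]$.

**Theorem 2 (Matrix products).** Under Models 1 and 2, with $n\le1/u$ and $m,p\le u^{-1/\eta}$,
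$$\|\mathbf R(\mathbf A)\|_2^{1/2}=\kappa\sqrt m+O_\prec(nu),$$
$$\|\Delta\mathbf C\|_2=\kappa\sqrt{mp}+O_\prec\big(nu(\sqrt m+\sqrt p)\big).$$

*Proof.* Apply Lemma 5 to $F\,\mathbf 1\{|F|\le u^{-\theta}nu\}$. By Theorem 1, this truncation changes $\kappa$ negligibly and changes $\Delta\mathbf C$ only on a negligible event. By Markov's inequality, it also changes $\mathbf R(\mathbf A)$ negligibly outside a negligible event. ∎

Substituting Theorem 1 gives the following.

**Corollary 1.** Under the assumptions of Theorem 2,
$$\|\Delta\mathbf C\|_2\prec nu\big(\sqrt m+\sqrt p+\sqrt{mp/r}\big).\tag{4}$$
If also (R) holds and $\min(m,p)\ge u^{-\eta}r$, then outside a negligible event
$$\|\Delta\mathbf C\|_2=(1+o(1))\,c(n)\,n^{3/4}u^{3/2}\sqrt{mp},\qquad\|\mathbf R(\mathbf A)\|_2\asymp\frac mr\,v.\tag{5}$$

For square matrices, (4) gives $n^{3/2}u$, whereas the entrywise estimate gives $n^2u$. By (3), $\mathbb E\|\Delta\mathbf C\|_2^2\ge v\max(m,p)$, so under (R) none of the three terms in (4) can be dropped. Equation (5) shows that $\mathbf R(\mathbf A)$ can be far from scalar although its mean is $v\mathbf I$.

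## IV. Singular Value Distribution of the Rounding Error

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Delta\mathbf C\Delta\mathbf C^T/(pv)$. By (3), their average has expectation $1$. Let $\mathrm{MP}_\alpha$ be the Marchenko–Pastur law with ratio $\alpha\in(0,1]$ and mean $1$, which is the limit for white noise [21].

**Theorem 3 (Below the threshold).** Assume Models 1 and 2 and (R). Let $m\to\infty$, $m/p\to\alpha\in(0,1]$ and $m\le u^\eta r$. Then the empirical distribution of the $\lambda_i$ converges weakly in probability to $\mathrm{MP}_\alpha$.

*Proof.* See Appendix C. ∎

**Theorem 4 (Above the threshold).** Assume Models 1 and 2, (R), and $m,p\le u^{-1/\eta}$. There is an absolute constant $c_0>0$ such that, for large $t$,
$$\mathbb E\,\frac1m\sum_{i\le\min(m,\,t^3r)}\lambda_i\ge c_0.\tag{6}$$
If also $m/p\to\alpha\in(0,1]$ and $m\ge u^{-\eta}r$, then the empirical distribution of the $\lambda_i$ does not converge in probability to $\mathrm{MP}_\alpha$.

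*Proof.* See Appendix D. ∎

Thus the loss of whiteness goes beyond a few outliers. A fixed fraction of the mean-square error lies in a vanishing fraction of the directions.

## V. Discussion

**Comparison with independent errors.** Suppose the relative errors are independent, centered and bounded by $u$, as in [5]. Given $\mathbf A$ and $\mathbf B$, the entries of $\Delta\mathbf C$ are then independent and centered. The martingale argument of Lemma 8 makes them sub-Gaussian with parameter $O_\prec(nu)$. The standard norm bound for such matrices gives $\|\Delta\mathbf C\|_2\prec nu(\sqrt m+\sqrt p)$ at every polynomial size. In the range of (5), the independent model therefore predicts the wrong order. This differs from the bias observed for data of one sign [2], [3], since here every entry has mean zero and the predicted order of magnitude.

**Size of the threshold.** For $n=64$, we have $r=2048$ with 8-bit significands and $r=16384$ with 11-bit significands. These numbers are only indicative, because the theorems are asymptotic and we report no simulations.

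## VI. Conclusions

For recursively summed Gaussian matrix products under RTN, we have identified $\sqrt n/u$ as the size at which the rounding error stops being white, in the range (R). Polynomially below it, proportional error matrices obey the Marchenko–Pastur law. Polynomially above it, the spectral norm is governed by an explicit sawtooth operator. The upper bound (4) holds for all $n\le1/u$. We have not determined the limit of the largest eigenvalue below the threshold, nor treated nonzero means, other summation orders or mixed precision.

## Appendix A: Estimates for One Step and for the Running Sum

The product $gg'$ of independent standard Gaussians has density $K_0(|y|)/\pi$, where $K_0$ is the modified Bessel function. This density is even, decreasing in $|y|$, and $O(\log(2+1/|y|))$. Since $ab-gg'\prec u$, every interval $J$ satisfies
$$\mathbb P(gg'\in J)+\mathbb P(ab\in J)\prec|J|+u.\tag{7}$$
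Plancherel's theorem and (1) give, for $\xi>0$,
$$\|\mathrm e(\xi gg')\|_{\rm op}\le\xi^{-1/2},\qquad\|\rho_P(gg')\|_{\rm op}\le CP^{3/2}.\tag{8}$$
The next lemma replaces (8) for the discrete variables $a=\mathrm{fl}(g)$ and $b=\mathrm{fl}(g')$.

**Lemma 6.** Let $P\in[ut^3,1]$ be a power of two. Let $\varphi$ be $P$-periodic, with mean zero and total variation at most $4P$ per period. For an interval $I$, put $H(a,b)=\varphi(ab)\mathbf 1_I(ab)$.

(a) If $u\le L\le P$ and the mean of $|\varphi|$ is $O_\prec(L)$, then $\|H\|_{\rm op}\prec P\sqrt L$. One may always take $L=P$.

(b) $\mathbb EH\prec P^2$.

(c) If $I$ misses $(-\delta,\delta)$, then $\|\mathbb E_aH\|_{L^2}\prec P\sqrt u+P^2/\delta$.

*Proof.* Discarding the region where $|a|<u^2$ or $|b|<u^2$ costs $O(Pu)$ in $L^2$. The rest consists of $O(t^2)$ blocks
$$a=\pm\alpha U,\qquad b=\pm\beta V,\qquad U,V\in[N,2N)\cap\mathbb Z,\qquad N=2^{t-1},$$
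where $\alpha,\beta\in[u^3,2ut]$ are powers of two. It suffices to treat one block. The probabilities of the points $\pm\alpha U$ are at most $\alpha$ and have total variation $O(\alpha)$ in $U$. The same holds for $\beta V$.

The number $Q=P/(\alpha\beta)$ is a power of two with $4N\le Q\le u^{-6}$. Finite Fourier expansion gives
$$\varphi(ab)=\sum_{-Q/2<k\le Q/2}c_k\,\mathrm e(kUV/Q).$$
Comparing Riemann sums with integrals gives $c_0\prec P/Q\prec u^2$ and $c_k\prec L$. Summation by parts gives $|c_k|\le P/|k|$. The term $k=0$ is within all three claimed bounds.

Put $D(y)=\min(N,1/\mathrm{dist}(y,\mathbb Z))$. A positive integer below $u^{-7}$ has $O_\prec(1)$ divisors. Hence, for $K\le Q$,
$$\sum_{k=1}^K\sum_{V=1}^{2N-1}D(kV/Q)\prec\sum_{M=1}^{2KN}D(M/Q)\prec\Big(\frac{KN}Q+1\Big)(N+Q)\prec KN+Q.\tag{9}$$

(a) Let $\Phi_k=(\mathrm e(kUV/Q))_{U,V}$. The entries of $\Phi_k^*\Phi_k$ are geometric sums bounded by $D(k(V-V')/Q)$. Bounding its norm by row sums and using (9), we get $\sum_{k\le K}\|\Phi_k\|_2^2\prec KN+Q$. Since $\alpha\beta N\prec u$, Cauchy–Schwarz shows that the frequencies $K/2<|k|\le K$ contribute
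$$O_\prec\Big(\min(KL,P)\sqrt{u+P/K}\Big)\tag{10}$$
to the operator norm. This is $O_\prec(P\sqrt L)$, and there are $O(t)$ dyadic ranges.

The cutoff $\mathbf 1_I(ab)$ is a difference of two patterns $\mathbf 1\{V<f(U)\}$ with integer $f(U)\in[N,2N]$. Split such a pattern according to the leading binary digit at which $V$ and $f(U)$ differ. Each part is a union of rectangles with disjoint row sets and disjoint column sets, so entrywise multiplication by it does not increase the norm. The cutoff thus costs a factor $O(t)$.

(b) For fixed $V$, summation by parts bounds the weighted sum over $U$ of $\mathrm e(kUV/Q)\mathbf 1_I(ab)$ by $C\alpha D(kV/Q)$. By (9), a dyadic range contributes
$$O_\prec\big((P/K)\alpha\beta(KN+Q)\big)=O_\prec(Pu+P^2).$$

(c) For $0<|k|\le Q/(4N)$, we have $\alpha D(kV/Q)\le P/|kb|$. The cutoff vanishes unless $|b|\ge\delta/t$, so these frequencies contribute $O_\prec(P^2/\delta)$. For the other frequencies $P/K\prec u$, and (10) gives $O_\prec(P\sqrt u)$. This suffices because $\|\mathbb E_aH'\|_{L^2}\le\|H'\|_{\rm op}$ for every kernel $H'$. ∎

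Let $\delta(s)$ be the distance from $|s|$ to the nearest power of two.

**Lemma 7.** Let $s\in\mathbb F$ with $t^3<|s|\le t^4\sqrt n$. Put $\omega=\omega(s)$, $\varepsilon_s=\varepsilon(s,ab)$ and $d(s)=\mathbb E\varepsilon_s$. Then
$$\|\varepsilon_s\|_{\rm op}\prec\omega^{3/2},\qquad d(s)\prec\omega^2,\qquad\|\mathbb E_a\varepsilon_s\|_{L^2}\prec\omega\sqrt u+\omega^2/\delta(s).$$
If $\delta(s)>t^2$, then $\varepsilon_s$ is odd in $a$ and in $b$, and
$$\|\varepsilon_s-\rho_\omega(gg')\|_{\rm op}\prec\omega\sqrt u.\tag{11}$$

*Proof.* By (2), the region $|x|<u^2$ contributes $O(u^2)$. Split the rest of $[-t^2,t^2]$ into $O(t)$ intervals on which $\gamma=\omega(x)$ and $\gamma'=\omega(s+\mathrm{fl}(x))$ are constant. Since $s$ is an even multiple of $\gamma$, on each interval $\varepsilon(s,x)$ equals
$$\varphi(x)=\big[[s+x]_\gamma\big]_{\gamma'}-(s+x).$$
This function has period $P=4\omega$ and variation at most $2P$ per period. It is odd in $s+x$, so its mean is zero. Lemma 6(a) and (b) give the first two bounds.

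Reflection about $s$ preserves the multiples of $\omega$ and their parity. Hence $\varepsilon(s,x)$ is odd in $x$ whenever $|\mathrm{fl}(x)|<\delta(s)$. This proves the oddness claim. It also shows that only $|ab|>\delta(s)/2$ contributes to $\mathbb E_a\varepsilon_s$, so Lemma 6(c) gives the third bound.

Now let $\delta(s)>t^2$. Then $\gamma'=\omega$, and
$$\varphi(x)=\rho_\omega(x)\quad\text{unless }x\text{ is within }\gamma\text{ of an odd multiple of }\omega/2.\tag{12}$$
Let $\tilde\rho$ be the Fejér mean of (1), with $P=\omega$, of order $K=\lceil\omega/(ut^2)\rceil$. Its variation is no larger than that of $\rho_\omega$, and the mean of $|\tilde\rho-\rho_\omega|$ is $O(\omega K^{-1}\log K)\prec u$. Apply Lemma 6(a) to $\varphi-\tilde\rho$ with $L=u$. Since also $\tilde\rho(x)=O(Ku^2)$ for $|x|<u^2$, we get
$$\|\varepsilon_s-\tilde\rho(ab)\|_{\rm op}\prec\omega\sqrt u.$$

Next, $ab-gg'=(a-g)b+g(b-g')$ is a sum of two products of one-variable functions, each product bounded by $ut^2$. Expanding $\mathrm e(\xi(ab-gg'))$ in a power series and using (8), we obtain
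$$\|\mathrm e(\xi ab)-\mathrm e(\xi gg')\|_{\rm op}\prec u\sqrt\xi\qquad(0<\xi\le K/\omega).$$
Therefore
$$\|\tilde\rho(ab)-\rho_\omega(gg')\|_{\rm op}\prec\sum_{k\le K}\frac\omega k\,u\sqrt{\frac k\omega}+\sum_{k\ge1}\min\Big(\frac kK,1\Big)\Big(\frac\omega k\Big)^{3/2}\prec\omega\sqrt u.\qquad∎$$

**Lemma 8.** Let $1\le j\le n\le1/u$. Outside a negligible event, $|\hat s_j|\le t^4\sqrt j$. Moreover $\hat s_j-s_j\prec nu$ and $\hat s_j-S_j\prec nu$. For every interval $J$,
$$\mathbb P_\pm(\hat s_j\in J)\prec\frac{1+|J|}{\sqrt j},\qquad\mathbb P(\hat s_j\in J)\prec\frac{h+|J|}{\sqrt j}.\tag{13}$$

*Proof.* Hoeffding's inequality gives $|s_j|\le t^3\sqrt j$ for all $j$, outside a negligible event. Iterating (2) then gives
$$|\hat s_j-s_j|\le((1+u)^j-1)\,2t^3\sqrt j\le4t^3\sqrt j.$$
This proves the first claim. We may therefore replace the local errors by
$$\varepsilon_j=\mathbf 1\{|\hat s_{j-1}|\le t^4\sqrt j\}\,\varepsilon(\hat s_{j-1},x_j).$$
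Each is $O_\prec(h)$. Its mean given the past is $O_\prec(u)$: use (2) if $|\hat s_{j-1}|\le t^3$, and Lemma 7 with $h^2\le u$ otherwise. Azuma's inequality gives $\hat s_j-s_j\prec h\sqrt n+nu\prec nu$. Also $s_j-S_j\prec nu$, term by term.

Since $nu\le1$, the first bound in (13) need only be proved for $s_j$. It is trivial for $j\le t^2$. For larger $j$, a fixed fraction of the $|x_i|$ exceed $1$ outside a negligible event, and Lemma 2 applies.

For the second bound we may assume $|J|\le1$. Then $\hat s_{j-1}$ must lie within $2t^2$ of $J$, which has probability $O_\prec(j^{-1/2})$. Given $\hat s_{j-1}$, the product $x_j$ must lie in an interval of length $|J|+O_\prec(h)$. Apply (7). ∎

## Appendix B: Proof of Theorem 1

Lemma 8 gives $F\prec nu$. Divide the values of the running sum into three zones:
$$Z_0=\{|s|\le t^3\},\qquad Z_1=\{|s|>t^3,\ \delta(s)\le t^2\},\qquad Z_2=\{|s|>t^3,\ \delta(s)>t^2\}.$$
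Up to a negligible kernel, $F=F_0+F_1+F_2$, where $F_i=\sum_j\mathbf 1\{\hat s_{j-1}\in Z_i\}\varepsilon_j$. We shall prove
$$\|F_0\|_{\rm op}\prec h^{3/2}n^{-1/4},\qquad\|F_1\|_{\rm op}\prec h^{3/2}\big(n^{-1/16}+\sqrt{nu}\big),\tag{14}$$
$$\|F_2\|_{\rm op}=(1+o(1))\,u^{3/2}\max_{1\le k<n}\Gamma(\sqrt k)+O_\prec(h^{3/2}n^{-1/8}),\tag{15}$$
where an empty maximum is zero. These imply $\kappa\prec h^{3/2}=n^{3/4}u^{3/2}$. Under (R), every error term gains a fixed power of $u$. The maximum is then $(1+o(1))c(n)n^{3/4}$, by the continuity and scaling of $\Gamma$. This gives the formula for $\kappa$. The order of $v$ is proved in part E.

### A. Sums near zero

Here a rounding error can be determined by low-order bits inherited from earlier steps, so we treat several steps together.

Fix $j$, put $\ell=\min(j,t^2)$, and fix the first $j-\ell$ coordinates. Write $s=\hat s_{j-\ell}$. The $j$th term $H$ of $F_0$ vanishes unless $|s|\le3t^4$. We claim that its norm in the remaining $\ell$ coordinates is $O_\prec(u^{3/2})$. Lemma 4(a), (b) and (13) then bound its full norm by $O_\prec(u^{3/2}j^{-1/2})$. Summing over $j$ gives the first part of (14).

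Relabel the remaining products as $x_1,\dots,x_\ell$ and put $y_i=s+x_1+\dots+x_i$. Define a pattern $\boldsymbol\gamma(\mathbf x)$ by
$$\gamma_i=\max(\omega(x_i),u^2),\qquad\gamma_i'=\max(\omega(y_i),u^2).$$
For a fixed pattern and free variables $z_1,\dots,z_\ell$, set
$$\hat y_0=s,\qquad\hat y_i=\big[\hat y_{i-1}+[z_i]_{\gamma_i}\big]_{\gamma_i'},\qquad G_{\boldsymbol\gamma}(\mathbf z)=\hat y_\ell-\hat y_{\ell-1}-z_\ell.$$
Let $P\in[ut^5,2ut^5)$ be a power of two. For $k\ge i$, the value $\hat y_k$ is nondecreasing in $z_i$ and increases by $P$ when $z_i$ does. So $G_{\boldsymbol\gamma}$ is $P$-periodic in each variable, with variation at most $2P$ per period.

Call the pattern *fresh* if $s=0$ or if $\gamma_i\le\gamma_{i-1}'$ for some $i\ge2$. In either case some $\hat y_{i-1}$ is always a multiple of $\gamma_i$. For $\mathbf z$ uniform modulo $P$, the sum $\hat y_{i-1}+[z_i]_{\gamma_i}$ is then uniform on $\gamma_i\mathbb Z/P\mathbb Z$, hence symmetric. Rounding is odd, so all later sums are also symmetric modulo $P$. Therefore
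$$G_{\boldsymbol\gamma}=\rho_{\gamma'_\ell}\big(\hat y_{\ell-1}+[z_\ell]_{\gamma_\ell}\big)+\rho_{\gamma_\ell}(z_\ell)$$
has mean zero. Averaging successively over $z_\ell,\dots,z_1$ and telescoping, we write $G_{\boldsymbol\gamma}=\sum_iG_{\boldsymbol\gamma,i}$. As a function of $z_i$, the term $G_{\boldsymbol\gamma,i}$ is periodic with mean zero and variation at most $2P$.

Consider
$$H'=\mathbf 1\{|y_{\ell-1}|\le t^3,\ \boldsymbol\gamma(\mathbf x)\text{ fresh}\}\sum_iG_{\boldsymbol\gamma(\mathbf x),i}(\mathbf x).$$
In its $i$th term, fix all coordinates but the $i$th. As $x_i$ varies, the pattern and the indicator change at $O(\ell t)$ points. Lemmas 6(a) and 4(a) give $\|H'\|_{\rm op}\prec u^{3/2}$.

The computed sums in this window, before and after rounding, are within $ut^7$ of the $y_i$. Thus $H=H'$ unless one of two events occurs.

1. For some $i\ge1$, either $|x_i|<u$ or $|y_i|$ is within $2ut^7$ of $0$, of $t^3$, or of a power of two. By (7), this has probability $O_\prec(u)$.
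2. The pattern is not fresh, which forces $\ell=t^2$. A pattern is fresh whenever $x_{i-1}y_{i-2}\ge0$ and $|x_i|\le|x_{i-1}|$ for some $i$. Each disjoint pair of steps achieves this with conditional probability at least $1/4$, so this event is negligible.

Both $H$ and $H'$ are $O_\prec(u)$. Hence $\|H-H'\|_{L^2}\prec u^{3/2}$, which proves the claim.

### B. Sums near a power of two: centered terms

Write
$$\varepsilon_s=\varepsilon_s^\circ+(\mathbb E_a\varepsilon_s-d(s))+(\mathbb E_b\varepsilon_s-d(s))+d(s),$$
where $\varepsilon_s^\circ$ is centered in each variable. Split $F_1$ accordingly. The relevant part of $Z_1$ is covered by $O(t)$ intervals of length $2t^2$, so $\hat s_{j-1}$ lies in it with $\mathbb P_\pm$-probability $O_\prec(j^{-1/2})$.

By Lemmas 4 and 7, the terms $\varepsilon_s^\circ$ contribute
$$O_\prec\big(\max_j(u\sqrt j)^{3/2}j^{-1/2}\big)=O_\prec(h^{3/2}n^{-1/2}).$$

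For fixed $s$, each of the next two terms has norm $O_\prec(h^{3/2})$. This improves to $O_\prec(h\sqrt u+h^{7/4})$ if $\delta(s)>h^{1/4}$. Let $E_j$ be the event that $\hat s_{j-1}$ lies in the relevant part of $Z_1$ and $\delta(\hat s_{j-1})\le h^{1/4}$. Multiplying the two bounds in (13) gives $\mathbb E[\mathbb P_\pm(E_j)^2]\prec h^{1/4}/j$. The $j$th term therefore has norm $O_\prec(j^{-1/2}(h^{13/8}+h\sqrt u))$.

By Lemma 4(c) and $h\le n^{-1/2}$, these terms contribute $O_\prec(h^{3/2}n^{-1/16})$ in total.

### C. Sums near a power of two: the drift

Let $d_1(s)=d(s)$ for $s\in Z_1$ with $|s|\le t^4\sqrt n$, and $d_1(s)=0$ otherwise. Up to a negligible kernel, the remaining part of $F_1$ is
$$F_d=\sum_{j=0}^{n-3}d_1(\hat s_{j+2}).$$
To finish (14) we show that $\|F_d\|_{\rm op}\prec h^2n^{1/4}=h^{3/2}\sqrt{nu}$.

The function $\psi=d_1\circ\mathrm{fl}$ on $\mathbb R$ is odd and $O_\prec(h^2)$. Its support is covered by $O(t)$ intervals of length $O(t^2)$. Let $\Psi''=\psi$ with $\Psi(0)=\Psi'(0)=0$. Then $\Psi$ is odd and $\Psi'\prec h^2$.

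The variable $Y=g_{j+1}g'_{j+1}+g_{j+2}g'_{j+2}$ has characteristic function $(1+\xi^2)^{-1}$, hence density $e^{-|y|}/2$. Two integrations by parts give
$$\mathbb E[\Psi(s+Y)-\Psi(s)-\Psi'(s)Y]=\mathbb E\psi(s+Y).\tag{16}$$
Define
$$\Theta_j=d_1(\hat s_{j+2})-\big[\Psi(\hat s_{j+2})-\Psi(\hat s_j)-\Psi'(\hat s_j)(\hat s_{j+2}-\hat s_j)\big].$$
Then $\Theta_j\prec h^2$, and $\Theta_j=0$ unless $\hat s_j$ is within $4t^2$ of the support of $\psi$.

Condition on the first $j$ coordinates, with $\hat s_j=s$ in that set, and put $\omega=\omega(s)\prec h$. Within distance $O(t^2)$ of $s$, all spacings are comparable to $\omega$ and $\psi\prec\omega^2$. We make three replacements.

1. Replacing $\hat s_{j+2}$ by $s+Y$ in the bracket costs $O_\prec(h^3)$.
2. We have $d_1(\hat s_{j+2})=\psi(\hat s_{j+1}+g_{j+2}g_{j+2}')$ unless the last argument is within $O_\prec(u)$ of one of $O_\prec(1/\omega)$ rounding midpoints. By (7), this replacement costs $O_\prec(\omega u)$ in expectation.
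3. Replacing $\hat s_{j+1}$ by $s+g_{j+1}g'_{j+1}$ shifts that argument by $O_\prec(\omega)$. The density of $g_{j+2}g'_{j+2}$ is even and unimodal, so by (7) the shift changes its law by $O_\prec(\omega)$ in total variation. This costs $O_\prec(\omega^3)$.

After these replacements the mean is zero by (16). Since $h^2\le u$, the conditional mean of $\Theta_j$ is $O_\prec(hu)$. By Lemma 4 and (13), the sum of these conditional means has norm $O_\prec(hu\sqrt n)=O_\prec(h^2)$. The centered $\Theta_j$ are orthogonal within each parity class of $j$, so their sum has squared $L^2$ norm $O_\prec(h^4\sum_{j\le n}j^{-1/2})$. Thus $\|\sum\Theta_j\|_{\rm op}\prec h^2n^{1/4}$.

Outside a negligible event, the brackets sum to at most four terms $\pm\Psi(\hat s_k)$, minus
$$\sum_j\Psi'(\hat s_j)(x_{j+1}+x_{j+2})+\sum_j\Psi'(\hat s_j)(\varepsilon_{j+1}+\varepsilon_{j+2}).$$
The first sum has norm $O_\prec(h^2)$ by Lemma 4(c). The second is $O_\prec(h^2nu)$ by the martingale argument of Lemma 8.

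Finally, $\Psi(\hat s_k)=\Psi(s_k)+O_\prec(h^2)$. With the moduli fixed, $\Psi(s_k)$ is a convolution kernel on the group of signs, and its eigenvalues are its Walsh coefficients. The constant coefficient vanishes because $\Psi$ is odd. Flipping one sign shows that every other coefficient is at most $t^2\sup|\Psi'|\prec h^2$. This proves (14).

### D. The main term

The $j$th term $M_j$ of $F_2$ is odd in $a_j$ and in $b_j$. Hence $\|F_2\|_{\rm op}=\max_j\|M_j\|_{\rm op}$. We have $M_1=0$. For $k=j-1\ge1$, (11) gives, in operator norm,
$$M_j=\sum_\nu I_\nu\,\rho_{2^\nu u}(g_jg_j')+O_\prec(h\sqrt u).$$
Here $I_\nu$ indicates that $\hat s_k\in Z_2$, $|\hat s_k|\le t^4\sqrt j$ and $2^{\nu-1}\le|\hat s_k|<2^\nu$. Only $O(t)$ values of $\nu$ occur.

By Lemma 8, $I_\nu$ differs from $I'_\nu=\mathbf 1\{2^{\nu-1}\le|S_k|<2^\nu\}$ by $O_\prec(k^{-1/4})$ in $L^2$. For $H=I'_\nu-q_\nu(\sqrt k)$, the fourth Schatten norm gives
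$$\|H\|_{\rm op}^4\le\mathbb E\big[H(\mathbf a_1,\mathbf b_1)H(\mathbf a_1,\mathbf b_2)H(\mathbf a_2,\mathbf b_1)H(\mathbf a_2,\mathbf b_2)\big].$$
The four inner products form a sum of $k$ i.i.d. vectors in $\mathbb R^4$ with identity covariance. By Lemma 3, the right side is $O(k^{-1/2})$. With (8), we obtain
$$\|M_j\|_{\rm op}=\|T_{\sqrt k}\|_{\rm op}+O_\prec(h^{3/2}n^{-1/8}),\qquad T_\sigma=\sum_{\nu\in\mathbb Z}q_\nu(\sigma)\rho_{2^\nu u}(gg').$$
Extending the sum to all $\nu$ has cost only $O_\prec(u^{3/2})$.

To compute this norm, let $L_\sigma$ be the operator on $L^2(\mathbb R)$ with kernel $\sum_\nu q_\nu(\sigma)\rho_{2^\nu}(xy)$. It annihilates even functions. On odd functions, the kernel $\sin(2\pi\xi xy)$ acts as $\xi^{-1/2}$ times the unitary sine transform composed with a unitary dilation by $\xi$. The Mellin transform turns this dilation into multiplication by $\xi^{-i\tau}$. The expansion (1) therefore converges in operator norm and gives
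$$\|L_\sigma\|=\frac1\pi\sup_{\tau\in\mathbb R}\Big|\sum_\nu q_\nu(\sigma)2^{\nu(3/2+i\tau)}\Big|\,\Big|\sum_{k\ge1}\frac{(-1)^k}{k^{3/2+i\tau}}\Big|.$$
With $w=2^{i\tau}$, the last factor equals
$$\Big|\frac{w-2^{-1/2}}{w-2^{-3/2}}\Big|\prod_{l\text{ odd prime}}|1-l^{-3/2-i\tau}|^{-1}.$$
The logarithms of the primes are rationally independent. By Kronecker's theorem, we can maximize over $w$ and over each Euler factor separately. The product has supremum $(1-2^{-3/2})\zeta(3/2)$, so $\|L_\sigma\|=\sqrt{2\pi}\,\Gamma(\sigma)$.

For $1\le\sigma\le\sqrt n$, write $\sigma=2^l\sigma_0$ with $l\in\mathbb Z$ and $\sigma_0\in[1,2]$, and put $P=2^lu\le h$. Let $f$ be the density of $g$. After a change of scale, $T_\sigma$ is unitarily equivalent to the kernel
$$P^{3/2}\sqrt{f(\sqrt Px)}\ L_{\sigma_0}(x,y)\ \sqrt{f(\sqrt Py)}.$$
The two multipliers have norm $(2\pi)^{-1/4}$ and converge strongly to that constant as $P\to0$. Also $L_{\sigma_0}$ is norm continuous on $[1,2]$. Since $h\to0$, we get $\|T_\sigma\|_{\rm op}=(1+o(1))u^{3/2}\Gamma(\sigma)$ uniformly. This proves (15).

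### E. Mean-square approximation

Assume (R) and define
$$F^\circ=\sum_{j=2}^n\rho_{\omega(S_{j-1})}(g_jg_j').$$
We claim that
$$\|F-F^\circ\|_{L^2}\prec un^{3/4},\quad\text{and hence}\quad\|F-F^\circ\|_{L^2}=o(nu).\tag{17}$$
For $F_0$ and $F_d$, Minkowski's inequality and (13) give $O_\prec(u\sum_jj^{-1/4})$. The terms of $F_1-F_d$ are martingale differences with second moments $O_\prec(h^2j^{-1/2})$.

The terms of $F_2-F^\circ$ are odd in $g_j'$, hence orthogonal, and each is $O_\prec(h)$. By (12), the $j$th term is $O_\prec(u)$ unless one of two events occurs. Either $|\hat s_{j-1}|$ is within $O_\prec(1)$ of zero or a power of two, or $g_jg_j'$ is within $O_\prec(u)$ of an odd multiple of $\omega(\hat s_{j-1})/2$. The first event has probability $O_\prec(j^{-1/2})$. The second has conditional probability $O_\prec(1/|\hat s_{j-1}|)$ by (7), so summing (13) over dyadic ranges gives the same bound. This proves (17).

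Now condition on $\mathbf g=(g_1,\dots,g_n)$. The terms of $F^\circ$ remain orthogonal, and $S_{j-1}$ is normal with variance $\sigma_j^2=\sum_{i<j}g_i^2$. Integrating a periodic function against the Gaussian density gives
$$\mathbb E_{g'}\rho_P(gg')^2=P^2\big(\tfrac1{12}+O(\min(1,P/|g|))\big).$$
Consequently, with an error $o(n^2u^2)$ in $L^1$,
$$\mathbb E[(F^\circ)^2\mid\mathbf g]=\frac{u^2}{12}\sum_j\sum_\nu4^\nu q_\nu(\sigma_j).$$
The inner sum is continuous in $\sigma_j$, lies between $\sigma_j^2$ and $4\sigma_j^2$, and is multiplied by $4$ when $\sigma_j$ doubles. By the law of large numbers, we may replace $\sigma_j$ by $\sqrt j$ with the same error. Together with (17), this gives $v\asymp n^2u^2$ and
$$\mathbb E[(F^\circ)^2\mid\mathbf g]/v\to1\quad\text{in }L^1.\tag{18}$$
Theorem 1 is proved. ∎

## Appendix C: Proof of Theorem 3

By (17) and the Hoffman–Wielandt inequality, we may replace $\Delta\mathbf C/\sqrt v$ by the matrix $\mathbf X$ sampled from $H=F^\circ/\sqrt v$.

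The kernel $F^\circ$ is a martingale sum whose increments are at most $u|S_{j-1}|$. Burkholder's inequality shows that every moment of $H$ is bounded, and Azuma's inequality gives $H\prec1$. Lemma 4 and (8) give $\|H\|_{\rm op}\le Cr^{-1/2}$. By (18), symmetry and the moment bounds, both $\mathbb E_{\mathbf a}H^2$ and $\mathbb E_{\mathbf b}H^2$ tend to $1$ in every $L^q$ with $q<\infty$.

Fix $k$. Group the closed walks in the trace by their numbers of distinct rows and columns:
$$\Pi(m,p):=\mathbb E\,\mathrm{tr}(\mathbf X\mathbf X^T)^k=\sum_{i,l=1}^kc_{il}\,(m)_i(p)_l.$$
Here $(m)_i$ is the falling factorial. The $c_{il}$ are bounded and do not depend on $m$ or $p$. Terms with $i+l\le k$ contribute $O(m^k)$.

For terms with $i+l>k+1$, we evaluate the same polynomial at the threshold. Let $R=\lceil r\rceil$. Lemma 5, with truncation as in Theorem 2, gives
$$\Pi(Rx,Ry)\prec R^{k+1}\qquad(x,y\in\{0,\dots,k\}).$$
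A polynomial of degree at most $k$ in each variable has coefficients bounded by a constant times its maximum on this grid. The basis $R^{-i-l}(Rx)_i(Ry)_l$ converges to the monomial basis, so $c_{il}\prec R^{k+1-i-l}$. These terms therefore contribute $O_\prec(m^{k+2}/R)$. This is $o(m^{k+1})$ because $m\le u^\eta r$.

A walk with $i+l=k+1$ either uses some edge exactly once or traverses a tree twice. In the first case, fix all vertices except the two ends of that edge. The other factors split into a function of each end, so by Hölder's inequality the expectation is $O(\|H\|_{\rm op})=o(1)$. In the second case, integrating out the leaves one at a time shows that the expectation tends to $1$.

These tree walks give exactly the Marchenko–Pastur moments [21, Ch. 3]. Hence the expected empirical distribution converges to $\mathrm{MP}_\alpha$. Changing one $\mathbf a_i$ or one $\mathbf b_l$ changes $\mathbf X$ by rank one, and so changes the empirical distribution function by at most $1/m$. The bounded differences inequality gives convergence in probability. ∎

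## Appendix D: Proof of Theorem 4

Choose $\nu$ with $2\sqrt n\le2^\nu<4\sqrt n$ and put $P=2^\nu u$. Let $\tilde g_j=[g_j]_{P/t^2}$ and
$$W=-\sum_{j:\ n/2\le j-1<n}\sin(2\pi\tilde g_jg_j'/P).$$
Each $\tilde g_j$ takes at most $2t^3/P+3$ values, so the kernel $W$ has rank at most $t^3r$. Its terms are orthogonal, so $\mathbb EW^2\le n$. Replacing $\tilde g_j$ by $g_j$ changes $W$ by $O(\sqrt n/t)$ in $L^2$.

By (17), up to an error $o(nP)$ we may compute $\mathbb E[FW]$ using $F^\circ$ and the unrounded $g_j$. Cross terms vanish by oddness in the later coordinate. By (1), for a power of two $\omega$, the mean of $-\rho_\omega(y)\sin(2\pi y/P)$ over a common period is
$$0\ \ \text{if }\omega<P,\qquad\frac P{2\pi}\ \ \text{if }\omega=P,\qquad-\frac P{2\pi}\ \ \text{if }\omega>P.$$
The variable $g_jg_j'$ has a density, $P\to0$, and the ratios $\omega(S_{j-1})/P$ are uniformly integrable. By the Riemann–Lebesgue lemma and the central limit theorem, the $j$th diagonal term is therefore
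$$\frac P{2\pi}\Big(\mathbb P(|g|\ge z_j)-2\,\mathbb P(|g|\ge2z_j)+o(1)\Big),\qquad z_j=\frac{2^{\nu-1}}{\sqrt{j-1}}\in[1,2\sqrt2],$$
uniformly in $j$. Since $\mathbb P(|g|\ge2z)\le e^{-3z^2/2}\,\mathbb P(|g|\ge z)$, this is at least a positive constant times $P$. Thus $\mathbb E[FW]\ge c_1\sqrt{nv}$ for an absolute constant $c_1>0$.

The sampled matrix $\mathbf W$ has rank at most $R=\min(m,\lfloor t^3r\rfloor)$. By von Neumann's trace inequality,
$$\mathrm{tr}(\Delta\mathbf C\,\mathbf W^T)\le\Big(pv\sum_{i\le R}\lambda_i\Big)^{1/2}\|\mathbf W\|_F.$$
Taking expectations and applying Cauchy–Schwarz gives (6) with $c_0=c_1^2$.

Finally, let $m\ge u^{-\eta}r$, so that $R/m\to0$. The law $\mathrm{MP}_\alpha$ has mean $1$ and is supported in $[0,4]$. Convergence to it would therefore imply $\mathbb E\,m^{-1}\sum_{i>R}\min(\lambda_i,4)\to1$. By (3) and (6), this expectation is at most $1-c_0$, a contradiction. ∎
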